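# A Short Proof of the Structural Controllability Criteria for Switched Linear Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns switched linear continuous-time systems whose switching signal can be designed and whose free matrix entries are mutually independent. Such a system is structurally controllable if and only if every state is input-reachable and the concatenated subsystem matrices have full generic row rank, or equivalently, if and only if a generalized cactus configuration covers the states. Zhang, Xia, and Li proved this theorem by analyzing linkings in a multi-layer dynamic graph. We give a short linear-algebraic proof, which adjoins the $n$th power of the sum of the state matrices as an extra input matrix, where $n$ is the state dimension. Under input-reachability, this generically leaves the controllable subspace unchanged. Under the rank condition, it makes a $0/1$ realization controllable. The same proof yields the generalized cactus lower bound on the generic dimension of the controllable subspace.

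## I. Introduction

A switched linear system consists of finitely many linear subsystems and a signal that selects the active one. When this signal can be designed, the system may be controllable even though none of its subsystems is. In continuous time, Sun, Ge, and Lee [1] identified the controllable set as the smallest subspace that contains all input directions and is invariant under all state matrices.

When only the zero patterns of the matrices are known, the appropriate notion is structural controllability, introduced by Lin [2] for linear time-invariant (LTI) systems. Liu, Lin, and Chen [3] extended it to switched systems and stated a criterion consisting of an input-reachability condition and a generic rank condition. The criterion has since been applied to input selection [4] and to ensembles of switched systems [5].

Zhang, Xia, and Li [6] found a gap in the sufficiency argument of [3] and gave a different proof. They also obtained an equivalent condition in terms of generalized cacti, and a lower bound on the generic dimension of the controllable subspace. Theirs is the only complete proof we know of. It unfolds the system into a multi-layer dynamic graph, expands minors of the controllability matrix over linkings, constructs a linking from walks that wind many times around cycles, and shows that its monomial does not cancel.

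In this paper, we prove both criteria and the lower bound without any of these steps. The proof consists of two counts, one of parameters and one of the nonzero entries of a vector. The first gives a classical fact about nonzero modes of LTI systems [7], [8], which was also the starting point of [3]. To our knowledge, the second count and the extra input matrix that connects the two are new. Apart from elementary linear algebra, we use only the characterization in [1] and the basic property of transcendence degree.

Section II contains the preliminaries and explains the idea. Section III gives the proof, and Section IV concludes the paper.

**Notations:** The column space of a matrix $M$ is ${\rm span}\,M$, and $e_j$ is the $j$th unit column vector. The support of a vector $q$ is the set of positions of its nonzero entries, and $\|q\|_0$ is their number. A row vector $q$ *annihilates* a subspace ${\bf V}$ if $qv=0$ for all $v\in{\bf V}$.

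## II. Preliminaries and Motivations

### A. Controllability of switched systems

We study the system

$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u_{\sigma(t)}(t), \tag{1}$$

with $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m_i}$ for $i=1,\dots,N$. Both the input and the switching signal $\sigma(t)\in\{1,\dots,N\}$ can be chosen. The *controllable subspace* ${\bf\Omega}$ consists of the states that can be steered to the origin in finite time, and (1) is *controllable* if ${\bf\Omega}=\mathbb R^n$. Throughout, we write

$$B=[B_1,\dots,B_N],\qquad H=[A_1,\dots,A_N,B],\qquad \bar A=A_1+\cdots+A_N .$$

For a matrix $C$ with $n$ rows, let $\langle C\rangle$ be the span of the columns of all products $A_{i_1}\cdots A_{i_r}C$, $r\ge0$. This is the smallest subspace that contains ${\rm span}\,C$ and is invariant under every $A_i$.

**Lemma 1 ([1]).** The controllable subspace of (1) is ${\bf\Omega}=\langle B\rangle$.

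System (1) is *structured* if each entry of $H$ is either a fixed zero or a free parameter, with no dependence among the parameters. If there are $d$ parameters, a *realization* is a choice $\theta\in\mathbb R^d$ of their values, zero being allowed. The *generic rank* ${\rm grank}\,H$ and the *generic dimension* of ${\bf\Omega}$ are the maxima of ${\rm rank}\,H$ and $\dim{\bf\Omega}$ over all realizations.

**Definition 1 ([3]).** A structured system (1) is *structurally controllable* if it has a controllable realization.

As is customary in structural analysis [9], we call a realization *generic* if its $d$ values are algebraically independent over $\mathbb Q$, that is, if no nonzero polynomial with rational coefficients vanishes at $\theta$. There are countably many such polynomials, and each has a zero set of measure zero. Hence almost all realizations are generic. We use the following standard fact [10, Ch. VIII, §1]: *a field generated over $\mathbb Q$ by fewer than $d$ elements cannot contain $d$ algebraically independent elements.*

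### B. Graph-theoretic preliminaries

The *colored union graph* $\mathcal G_c$ has state vertices $X=\{x_1,\dots,x_n\}$ and a set $U$ of input vertices, one for each column of $B$. It has one edge $e$ for each parameter $\theta_e$:

- a free entry $(j,l)$ of $A_i$ gives an edge of color $i$ with tail $x_l$ and head $x_j$;
- a free entry of $B_i$ in row $j$ and column $u$ gives an edge of color $i$ with tail $u$ and head $x_j$.

We index the coordinates of $\mathbb R^n$ by $X$. A state vertex is *input-reachable* if some directed path leads to it from $U$.

A set of edges is *S-disjoint* [3] if no two of them share a head and no two share both tail and color. This says exactly that the corresponding entries of $H$ lie in distinct rows and distinct columns.

**Definition 2 ([6]).** Consider a subgraph of $\mathcal G_c$ whose edges are S-disjoint and in which each state vertex has exactly one ingoing edge.

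- It is a *generalized stem* if it has exactly one input vertex and no cycle.
- It is a *generalized bud* if it has no input vertex and exactly one cycle, and all its vertices are input-reachable in $\mathcal G_c$.

A *generalized cactus configuration* is a collection of vertex-disjoint generalized stems and buds. It *covers* $X_s\subseteq X$ if it contains every vertex of $X_s$.

Every state vertex of a configuration is input-reachable. For a bud this is part of the definition. In a stem, following ingoing edges backward must end at the input vertex.

### C. Motivations

There are two natural ways to look for a controllable realization. One is to use a single LTI system with state matrix $\bar A$, or another linear combination of the $A_i$, as in [3]. The other is to assign the value $1$ to $n$ S-disjoint edges and $0$ to all other edges. Both can fail.

**Example 1.** Let $n=4$, $N=2$, $B_2=0$, and

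$$A_1=\begin{bmatrix}0&0&0&0\\0&a&0&0\\c&0&0&0\\0&0&0&0\end{bmatrix},\quad A_2=\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\f&0&0&0\end{bmatrix},\quad B_1=\begin{bmatrix}b_1\\b_2\\0\\0\end{bmatrix}.$$

All states are input-reachable, and the edges of $a,c,f,b_1$ are S-disjoint. The pair $(\mu_1A_1+\mu_2A_2,B)$ is never controllable, because the last two rows of $[\mu_1A_1+\mu_2A_2,B]$ are linearly dependent. The realization $a=c=f=b_1=1$, $b_2=0$ is not controllable either, because it disconnects $x_2$.

However, the direction $e_2$ that this realization misses spans the columns of $\bar A^4=a^4e_2e_2^{\top}$. At a generic realization, $e_2$ already lies in ${\bf\Omega}$, since $A_1^2B_1=a^2b_2e_2$.

This suggests comparing ${\bf\Omega}$ with the augmented subspace

$${\bf\Omega}^+=\big\langle\,[B,\ \bar A^n]\,\big\rangle .$$

We will show that ${\bf\Omega}^+={\bf\Omega}$ at a generic realization when all states are input-reachable, and that ${\bf\Omega}^+$ is large at the $0/1$ realization.

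## III. Main Results

### A. The augmented subspace at a generic realization

The first proposition follows from the classical fact that input-reachability generically excludes nonzero uncontrollable modes of an LTI system; see [7] and [8, Lem. 14.1]. We include a direct proof.

**Proposition 1.** If every state vertex is input-reachable, then ${\bf\Omega}^+={\bf\Omega}$ at every generic realization.

**Proof.** It suffices to show that ${\rm span}\,\bar A^n\subseteq{\bf\Omega}$. Let ${\bf L}$ be the space of complex row vectors that annihilate ${\bf\Omega}$. By Lemma 1, every $q\in{\bf L}$ satisfies $qB=0$ and $q\bar A\in{\bf L}$. If the map $q\mapsto q\bar A$ is nilpotent on ${\bf L}$, then $q\bar A^n=0$ for all $q\in{\bf L}$, which gives the inclusion.

Otherwise, there are $q\ne0$ and $\lambda\neq0$ with $q\bar A=\lambda q$ and $qB=0$. Scale $q$ so that one entry equals $1$, and put $q_u=0$ for $u\in U$. Column by column, the two equations read

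$$\sum_{e:\ {\rm tail}(e)=v}\theta_e\,q_{{\rm head}(e)}=\lambda q_v,\qquad v\in X\cup U. \tag{2}$$

Let $J\subseteq X$ be the support of $q$, and let $T$ be the set of tails of the edges whose head is in $J$. For $v\in J$ the right side of (2) is nonzero, so $J\subseteq T$. A path from $U$ to $J$ contains an edge that enters $J$ from outside, so $T\neq J$. Hence $|T|>|J|$.

For each $v\in T$, select one edge from $v$ into $J$. Equation (2) for $v$ contains the parameter of this edge with a nonzero coefficient, and contains no other selected parameter. Solving for the selected parameters shows that all $d$ parameters lie in the field generated over $\mathbb Q$ by the $d-|T|$ unselected parameters, the $|J|-1$ nonzero entries of $q$ other than the normalized one, and $\lambda$. These are $d-|T|+|J|<d$ generators, which contradicts algebraic independence. $\square$

### B. The augmented subspace at a 0/1 realization

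**Proposition 2.** Let $E_s$ be a set of S-disjoint edges. Let $X_s$ be the set of their heads, and suppose that their tails lie in $X_s\cup U$. Consider the realization $\theta^0$ that assigns $1$ to the edges in $E_s$ and $0$ to all others. Then $\dim{\bf\Omega}^+\ge|X_s|$ at $\theta^0$.

**Proof.** At $\theta^0$, each row of $H$ indexed by $X_s$ contains exactly one $1$, each column contains at most one $1$, and all other entries are zero. If a row vector $q$ is supported in $X_s$, then $qH$ is therefore a rearrangement of the nonzero entries of $q$, padded with zeros. Thus

$$\|qA_1\|_0+\cdots+\|qA_N\|_0+\|qB\|_0=\|q\|_0 . \tag{3}$$

Moreover, each $qA_i$ is supported in $X_s$, by the assumption on the tails.

Suppose that $\dim{\bf\Omega}^+<|X_s|$. Then the space ${\bf L}$ of row vectors that are supported in $X_s$ and annihilate ${\bf\Omega}^+$ is nonzero. Every $q\in{\bf L}$ satisfies

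$$qB=0,\qquad q\bar A^n=0,\qquad qA_i\in{\bf L}\quad(i=1,\dots,N).$$

Let $\mathcal M$ be the set of nonzero vectors in ${\bf L}$ with the fewest nonzero entries, and take $q\in\mathcal M$. Each $qA_i$ is either zero or has at least $\|q\|_0$ nonzero entries. By (3), exactly one $qA_i$ is nonzero, and it belongs to $\mathcal M$. So the sum $q\bar A$ belongs to $\mathcal M$. Repeating this $n$ times gives $q\bar A^n\in\mathcal M$, which contradicts $q\bar A^n=0$. $\square$

### C. Criteria for structural controllability

A single minor connects the two propositions. The following theorem contains both Theorem 1 and Corollary 1 of [6].

**Theorem 1.** If a generalized cactus configuration covers $X_s\subseteq X$, then $\dim{\bf\Omega}\ge|X_s|$ at every generic realization. In particular, the generic dimension of ${\bf\Omega}$ is at least $|X_s|$, and system (1) is structurally controllable if $X_s=X$.

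**Proof.** Let $Z$ be the set of input-reachable states. The coordinate subspace $\mathbb R^Z$ contains ${\rm span}\,B$ and is invariant under every $A_i$. Deleting the states outside $Z$ therefore changes neither $\dim{\bf\Omega}$ nor the configuration, and a generic realization remains generic. So we may assume that $Z=X$.

Enlarge $X_s$ to the set of all state vertices of the configuration, and put $k=|X_s|$. The stems and buds are vertex-disjoint, so their edges form a set $E_s$ as in Proposition 2. Hence there are $k$ columns, taken from the matrices

$$A_{i_1}\cdots A_{i_r}[B,\ \bar A^n],\qquad r\ge 0,$$

with a $k\times k$ minor that is nonzero at $\theta^0$. This minor is a polynomial in $\theta$ with integer coefficients, so it is nonzero at every generic realization. There, Proposition 1 gives $\dim{\bf\Omega}=\dim{\bf\Omega}^+\ge k$. $\square$

We now obtain the full characterization [6, Thm. 2].

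**Theorem 2.** For a structured system (1), the following statements are equivalent:

- **(a)** Every state vertex is input-reachable in $\mathcal G_c$, and ${\rm grank}[A_1,\dots,A_N,B_1,\dots,B_N]=n$.
- **(b)** $\mathcal G_c$ contains a generalized cactus configuration covering $X$.
- **(c)** The system is structurally controllable.

When they hold, almost all realizations are controllable.

**Proof.** (a)$\Rightarrow$(b): Some $n\times n$ minor of $H$ is a nonzero polynomial. A nonzero term in its expansion gives $n$ free entries in distinct rows and columns, that is, $n$ S-disjoint edges. Each state is the head of exactly one of them.

Following these edges backward from a state, we either arrive at an input vertex or run into a cycle. Group the vertices according to the input vertex or cycle so reached. Each of the $n$ edges has both ends in one group. The group of an input vertex contains no other input vertex and no cycle, so it is a generalized stem. The group of a cycle contains no other cycle and no input vertex, and its states are input-reachable by (a), so it is a generalized bud. The groups are disjoint and cover $X$.

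(b)$\Rightarrow$(c): This and the final assertion follow from Theorem 1.

(c)$\Rightarrow$(a): Take a controllable realization, and let $Z$ be the set of input-reachable states. Both $\mathbb R^Z$ and ${\rm span}\,H$ contain ${\rm span}\,B$ and are invariant under every $A_i$. By Lemma 1, both contain ${\bf\Omega}=\mathbb R^n$. Hence $Z=X$ and ${\rm rank}\,H=n$. $\square$

**Remark 1.** The implication (a)$\Rightarrow$(b) is the decomposition used in [6]. It is not needed for the criterion (a)$\Leftrightarrow$(c) of [3], because Proposition 2 applies directly to any $n$ S-disjoint edges.

**Remark 2.** The argument in [3] also begins by excluding nonzero uncontrollable modes of a linear combination of the subsystems. It then seeks a common left null vector of all subsystem matrices, and this is the step in which [6] found the gap. Here the absence of nonzero modes is used only to replace ${\bf\Omega}$ by ${\bf\Omega}^+$. The replacement may fail at $\theta^0$, but it is invoked only at generic realizations.

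**Example 2.** In Example 1, the proof of Theorem 1 can use the minor

$$\det[B_1,\ A_1B_1,\ A_2B_1,\ \bar A^4e_2]=a^4cfb_1^3 .$$

It equals $1$ at $\theta^0$, although $\theta^0$ is uncontrollable. At a generic realization it is still nonzero and all four columns lie in ${\bf\Omega}$, so the system is structurally controllable.

## IV. Conclusions

We have given a short proof of the rank criterion and the generalized cactus criterion for structural controllability of switched linear continuous-time systems with independent parameters, together with the cactus lower bound. Once $\bar A^n$ is adjoined to the input matrix, input-reachability and the rank condition can be used at two different realizations, and no enumeration of walks is needed. We have not addressed the exact generic dimension of the controllable subspace for $N\ge2$, which was left open in [6].

## References

[1] Z. Sun, S. S. Ge, and T. H. Lee, "Controllability and reachability criteria for switched linear systems," *Automatica*, vol. 38, no. 5, pp. 775–786, 2002.

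[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, no. 3, pp. 201–208, 1974.

[3] X. Liu, H. Lin, and B. M. Chen, "Structural controllability of switched linear systems," *Automatica*, vol. 49, pp. 3531–3537, 2013.

[4] S. Pequito and G. J. Pappas, "Structural minimum controllability problem for linear continuous-time switching systems," arXiv:1507.07207, 2015.

[5] H. Yin, Y. Li, O. Du, B. Sinopoli, and X. Chen, "Switched linear ensemble systems and structural controllability," arXiv:2512.06561, 2025.

[6] Y. Zhang, Y. Xia, and A. Li, "Generalized cactus and structural controllability of switched linear continuous-time systems," arXiv:2309.10753, 2023.

[7] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Automat. Control*, vol. 24, no. 6, pp. 963–966, 1979.

[8] K. J. Reinschke, *Multivariable Control: A Graph-Theoretic Approach*. Springer, 1988.

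[9] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[10] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.
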